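# Penalty methods for player-convex generalized Nash problems: a regret bound that is sharp for subanalytic data

Claude

*Autonomous unpublished manuscript*

**Summary.** We study penalty methods for generalized Nash equilibrium problems (GNEPs) whose data are continuous and convex in each player's own variables. We give a rule for the penalty parameter that works with any solver whose limit points solve the penalized game, and we impose no constraint qualification. At every limit point selected by the rule, each player minimizes its constraint violation. If the set of such minimizers is bounded, the player's regret is at most the jump of its optimal value function. For subanalytic data this bound is attained against suitable rivals, so that no method can improve it. The result corrects and strengthens the convergence theorem of Facchinei and Pang. We also show that their generalized stationary points are exactly the equilibria of one parameter-free Nash game, with one extra player, which is as smooth as the data.

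**Key words:** Generalized Nash equilibrium problem, Penalty function, Least constraint violation, Value function.

## 1 Introduction

We are concerned with the GNEP in which player $\nu\in\{1,\dots,N\}$, given the variables $x^{-\nu}$ of its rivals, solves

$$\text{minimize}_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad x^\nu\in X_\nu,\quad g^\nu(x^\nu,x^{-\nu})\le 0. \tag{1}$$

Throughout the paper,

- $X_\nu\subseteq\mathbb R^{n_\nu}$ is nonempty, closed and convex, and $X=X_1\times\dots\times X_N\subseteq\mathbb R^n$;
- $\theta_\nu:\mathbb R^n\to\mathbb R$ and the finitely many components of $g^\nu$ are continuous on $\mathbb R^n$ and convex in $x^\nu$;
- the violation of player $\nu$ is $v_\nu(x)=\|g^\nu(x)_+\|_p$ for a fixed $p\in[1,\infty]$, and $v=\max_\nu v_\nu$.

Unlabeled norms are Euclidean, and $\nabla_\nu$ denotes differentiation in $x^\nu$. A *solution* is a point at which every player solves (1). By the *smooth case* we mean that $X=\mathbb R^n$, $p=2$ and the data are $C^1$.

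Facchinei and Pang [11] treated the smooth case by an exact penalty scheme. Their main result [11, Theorem 3] concerns bounded sequences of iterates. It asserts that limit points are solutions if the penalty parameters are updated finitely often, and generalized stationary points otherwise. The second assertion is not correct as stated (see Example 2). The later version of Facchinei and Kanzow [9] makes it only for one player and one limit point at a time.

Subsequent work identifies conditions under which limit points are optimal. Exactness follows from conditions of Mangasarian–Fromovitz, Slater or error bound type [1, 9, 10]. For augmented Lagrangian methods, Kanzow and Steck [14] show that limit points are stationary for a feasibility game. Feasible limit points are optimal under constant positive linear dependence [14], cone continuity [4], or Mosco continuity of the feasible sets [15]. Closest to our work, Reulke, Touati and El-Azouzi [18] study limits of penalized equilibria for scalar strategies. They prove optimality among the least-violation strategies when the feasible set map is lower semicontinuous or single-valued at each point and the penalty is strictly convex off the feasible set.

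When their hypotheses fail, these results put no bound on what a player loses at the limit. We prove such a bound (Theorem 2) and show that it is optimal for subanalytic data (Theorem 3). To describe it, let

$$S_\nu(x^{-\nu})=\operatorname{argmin}\{v_\nu(z,x^{-\nu}): z\in X_\nu\}.$$

This is the feasible set of (1) whenever the latter is nonempty. We first recall the target of [11], in a form that needs no derivatives.

**Definition 1.** A point $x\in X$ is a *generalized stationary point* if, for each $\nu$, one of the following holds:

1. $v_\nu(x)>0$ and $x^\nu\in S_\nu(x^{-\nu})$;
2. $v_\nu(x)=0$, and there is a nonzero $(\mu_0,\mu)\ge0$ such that $\mu^Tg^\nu(x)=0$ and $x^\nu$ minimizes $\mu_0\theta_\nu(\cdot,x^{-\nu})+\mu^Tg^\nu(\cdot,x^{-\nu})$ over $X_\nu$.

Item 1 ignores the cost, and so does the Fritz John condition in item 2 when $\mu_0=0$. We propose a more demanding target.

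**Definition 2.** A point $\bar x\in X$ is a *limiting equilibrium* if $\bar x^\nu\in S_\nu(\bar x^{-\nu})$ for all $\nu$ and there is a sequence $u^j\to\bar x$ in $X$ such that, for all $\nu$,

$$\theta_\nu(\bar x)\le\theta_\nu(z,\bar x^{-\nu})\qquad\text{for all } z\in\operatorname*{Limsup}_{j\to\infty}S_\nu(u^{j,-\nu}). \tag{2}$$

If the constant sequence can be used, $\bar x$ is a *least-violation equilibrium*.

Here Limsup is the set of subsequential limits of points chosen in the given sets. The solutions of the GNEP are exactly the feasible least-violation equilibria. Comparing a limit with the deviations that survive a perturbation of the rivals is an idea from the theory of discontinuous games; see Reny [17] and the Reny solutions of Bich and Laraki [2].

## 2 Penalty functions and limiting equilibria

We begin by translating Definition 2 into a bound on costs.

**Lemma 1.** The map $S_\nu$ has a closed graph. If $S_\nu(\bar y)$ is nonempty and bounded, there is a closed ball whose intersection $D$ with $X_\nu$ satisfies $\emptyset\ne S_\nu(y)\subseteq D$ for all $y$ near $\bar y$.

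*Proof.* The first claim follows by passing to the limit in $v_\nu(z^j,y^j)\le v_\nu(z,y^j)$. For the second, take a ball centered at some $z_0\in S_\nu(\bar y)$ that contains $S_\nu(\bar y)$ in its interior. On the part of its boundary lying in $X_\nu$ we have $v_\nu(\cdot,y)>v_\nu(z_0,y)$ for $y=\bar y$, hence for $y$ near $\bar y$ by compactness. By convexity this inequality extends to all points of $X_\nu$ outside the ball. △

In the situation of Lemma 1, define the *value function* near $\bar y$ and its *jump* at $\bar y$ by

$$\varphi_\nu(y)=\min_{z\in S_\nu(y)}\theta_\nu(z,y),\qquad J_\nu(\bar y)=\limsup_{y\to\bar y}\varphi_\nu(y)-\varphi_\nu(\bar y).$$

Here $y$ ranges over $\prod_{\kappa\ne\nu}X_\kappa$ and may equal $\bar y$. The *regret* of player $\nu$ at $x$ is $\theta_\nu(x)-\varphi_\nu(x^{-\nu})$. The jump vanishes where $\varphi_\nu$ is continuous, which is the hypothesis of Debreu's existence theorem [7].

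**Proposition 1.** Let $\bar x$ be a limiting equilibrium.

(a) The point $\bar x$ is a generalized stationary point.

(b) If $S_\nu$ is inner semicontinuous at $\bar x^{-\nu}$, then $\bar x^\nu$ minimizes $\theta_\nu(\cdot,\bar x^{-\nu})$ over $S_\nu(\bar x^{-\nu})$.

(c) If $S_\nu(\bar x^{-\nu})$ is bounded, then

$$0\le\theta_\nu(\bar x)-\varphi_\nu(\bar x^{-\nu})\le J_\nu(\bar x^{-\nu}). \tag{3}$$

*Proof.* (a) Only a player with $v_\nu(\bar x)=0$ needs attention. Any $z\in X_\nu$ with $g^\nu(z,\bar x^{-\nu})<0$ lies in $S_\nu(u^{j,-\nu})$ for large $j$. By (2), the convex system $\theta_\nu(z,\bar x^{-\nu})<\theta_\nu(\bar x)$, $g^\nu(z,\bar x^{-\nu})<0$ has no solution in $X_\nu$. The theorem of the alternative [19, Theorem 21.1] gives a nonzero $(\mu_0,\mu)\ge0$ with

$$\mu_0[\theta_\nu(z,\bar x^{-\nu})-\theta_\nu(\bar x)]+\mu^Tg^\nu(z,\bar x^{-\nu})\ge0\qquad\text{for all } z\in X_\nu.$$

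Taking $z=\bar x^\nu$ yields $\mu^Tg^\nu(\bar x)=0$, and item 2 of Definition 1 follows.

(b) In this case the Limsup in (2) contains $S_\nu(\bar x^{-\nu})$.

(c) For large $j$ choose $z^j\in S_\nu(u^{j,-\nu})$ attaining $\varphi_\nu(u^{j,-\nu})$. By Lemma 1 a subsequence converges to some $z$. Along it, (2) gives $\theta_\nu(\bar x)\le\theta_\nu(z,\bar x^{-\nu})=\lim\varphi_\nu(u^{j,-\nu})$. This proves the upper bound. The lower bound holds because $\bar x^\nu\in S_\nu(\bar x^{-\nu})$. △

**Example 1.** Player 1 minimizes $-x$ subject to $-2\le x\le1$ and $y^2(x^2-1)\le0$, and player 2 minimizes $y^2$. Every $(x,0)$ with $x\in[-2,1]$ is a generalized stationary point. Those with $0<x<1$ also satisfy the approximate KKT conditions of [4, 14]: let $y\to0$ and use the multiplier $1/(2xy^2)$. Moreover, $S_1$ is not inner semicontinuous at $0$. However, $\varphi_1\equiv-1$, so by (3) the only limiting equilibrium is the solution $(1,0)$.

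For $\rho>0$, the *penalized game* is the Nash problem in which player $\nu$ minimizes $P_\nu(x;\rho)=\theta_\nu(x)+\rho v_\nu(x)$ over $X_\nu$. For $x\in X$, put $B_\nu(x)=\{z\in X_\nu:\|z-x^\nu\|\le1\}$. We use two localized gap functions of Nikaido–Isoda type [16]:

$$\Gamma(x;\rho)=\max_\nu\max_{z\in B_\nu(x)}\big[P_\nu(x;\rho)-P_\nu(z,x^{-\nu};\rho)\big],$$

$$e(x)=\max_\nu\max_{z\in B_\nu(x)}\big[v_\nu(x)-v_\nu(z,x^{-\nu})\big].$$

The compact-valued maps $B_\nu$ are continuous on $X$, since $X_\nu$ is closed and convex. Hence $\Gamma$ and $e$ are continuous. Clearly $\Gamma\ge0$ and $0\le e\le v$. By convexity,

$$P_\nu(x;\rho)-P_\nu(z,x^{-\nu};\rho)\le\max\{1,\|z-x^\nu\|\}\,\Gamma(x;\rho)\qquad\text{for all } z\in X_\nu, \tag{4}$$

and the same holds with $v_\nu$ and $e$. Thus $\Gamma(x;\rho)=0$ exactly at the equilibria of the penalized game, and $e(x)=0$ exactly when $x^\nu\in S_\nu(x^{-\nu})$ for all $\nu$.

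Let $K\subseteq X$ be bounded. For $x\in K$ the convex functions $\theta_\nu(\cdot,x^{-\nu})$ are uniformly bounded on the balls of radius 2 about $x^\nu$. They therefore have a common Lipschitz constant $L$ on the balls of radius 1, and

$$\rho\,[v_\nu(x)-v_\nu(z,x^{-\nu})]\le\Gamma(x;\rho)+L\|z-x^\nu\|\qquad\text{for } x\in K,\ z\in B_\nu(x). \tag{5}$$

**Proposition 2.** Let $u^j\to\bar x$ in $X$ and $\rho_j>0$ satisfy $\Gamma(u^j;\rho_j)\to0$, and let $e(\bar x)=0$. Then $\bar x$ is a limiting equilibrium, with the sequence $\{u^j\}$. In the smooth case there are also, for each $\nu$, points $q^j\to\bar x$ and numbers $\alpha_j>0$ such that

$$\nabla_\nu\theta_\nu(q^j)+\alpha_j\nabla_\nu g^\nu(q^j)\,g^\nu(q^j)_+\to0. \tag{6}$$

*Proof.* Since $e(\bar x)=0$, we have $\bar x^\nu\in S_\nu(\bar x^{-\nu})$ for all $\nu$. Let $z^j\in S_\nu(u^{j,-\nu})$ converge to $z$ along a subsequence. Then $v_\nu(z^j,u^{j,-\nu})\le v_\nu(u^j)$, and (4) gives

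$$\theta_\nu(u^j)-\theta_\nu(z^j,u^{j,-\nu})\le\max\{1,\|z^j-u^{j,\nu}\|\}\,\Gamma(u^j;\rho_j).$$

In the limit we obtain (2).

In the smooth case, let $\zeta^j$ minimize over $B_\nu(u^j)$ the $C^1$ function

$$z\mapsto\theta_\nu(z,u^{j,-\nu})+\sqrt{\rho_j^2\,v_\nu(z,u^{j,-\nu})^2+j^{-2}}+\|z-u^{j,\nu}\|^2 .$$

The sum of the first two terms lies between $P_\nu$ and $P_\nu+1/j$. Comparison with $z=u^{j,\nu}$ therefore gives $\|\zeta^j-u^{j,\nu}\|^2\le\Gamma(u^j;\rho_j)+1/j\to0$. So $\zeta^j$ is eventually an interior minimizer, and the vanishing of the gradient yields (6) with $q^j=(\zeta^j,u^{j,-\nu})$. △

Relation (6) preserves the known guarantees. Suppose that $\bar x$ is feasible for player $\nu$, and let $C_\nu(x)$ be the convex cone generated by the gradients $\nabla_\nu g_i^\nu(x)$ of the constraints active at $\bar x$. If $C_\nu$ is outer semicontinuous at $\bar x$, which is the cone continuity of [4], then (6) gives $-\nabla_\nu\theta_\nu(\bar x)\in C_\nu(\bar x)$. This is the player's KKT condition.

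If Definition 1 is all that one wants, no penalty parameter is needed. Let $\Lambda_\nu=\{\lambda^\nu\ge0:\|\lambda^\nu\|\le1\}$, and consider the Nash game with $N+1$ players

$$\min_{x^\nu\in X_\nu}\ (1-\|\lambda^\nu\|^2)\,\theta_\nu(x)+(\lambda^\nu)^Tg^\nu(x)\quad(\nu=1,\dots,N),\qquad\max_{\lambda\in\prod_\nu\Lambda_\nu}\ \sum_\nu(\lambda^\nu)^Tg^\nu(x). \tag{7}$$

Each of these problems is convex, and the objectives are as smooth as the data. Normalized multipliers have been used in a similar way for optimization problems in [6, 12].

**Theorem 1.** Let $p=2$. A point $x$ is a generalized stationary point if and only if $(x,\lambda)$ is an equilibrium of (7) for some $\lambda$.

*Proof.* The maximization in (7) separates over $\nu$. Fix $\nu$, and suppress this index and the rivals' variables.

Suppose that $v(x)>0$. By the Cauchy–Schwarz inequality the unique maximizer is $\lambda=g(x)_+/v(x)$, and the player's objective becomes $\lambda^Tg$. If $x$ minimizes it, then $v(z)\ge\lambda^Tg(z)\ge\lambda^Tg(x)=v(x)$ for every strategy $z$. Conversely, let $x$ minimize $v$. By convexity,

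$$v(x)^2\le v(x+t(z-x))^2\le\big\|\big(g(x)+t\,[g(z)-g(x)]\big)_+\big\|^2\qquad\text{for } t\in[0,1].$$

Differentiating the right-hand side at $t=0$ gives $\lambda^Tg(z)\ge\lambda^Tg(x)$.

Suppose that $v(x)=0$. The maximizers are the $\lambda\in\Lambda$ with $\lambda^Tg(x)=0$. An equilibrium therefore satisfies item 2 of Definition 1 with $(\mu_0,\mu)=(1-\|\lambda\|^2,\lambda)\neq0$. Conversely, given $(\mu_0,\mu)$, choose $\alpha>0$ with $\alpha\mu_0+\alpha^2\|\mu\|^2=1$ and put $\lambda=\alpha\mu$. △

Since the sets $\Lambda_\nu$ are compact, any solver whose limit points are equilibria of (7) delivers the stationarity asserted in [11, Theorem 3], for its whole sequence and without updates.

A single game of this kind cannot remove the Fritz John points. In the smooth case, let $\bar x$ be a feasible generalized stationary point. For each player with $\mu_0=0$, normalize $\sum_i\mu_i=1$ and subtract $\varepsilon\nabla_\nu\theta_\nu(\bar x)^T(x^\nu-\bar x^\nu)$ from every $g_i^\nu$. Then $\bar x$ is a KKT point of the perturbed GNEP, these players having multipliers $\mu/\varepsilon$. So a reformulation that keeps all KKT points, and whose solution set has a closed graph in the data, must keep $\bar x$. To reach limiting equilibria we return to a sequence of games.

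## 3 Updating the penalty parameter

As in [11], the solver of the penalized games is left unspecified.

**Assumption 3.1.** For each $\rho>0$ we are given a map $\mathcal A_\rho:X\to X$ such that all limit points of all its orbits are equilibria of the penalized game with parameter $\rho$.

This says nothing about the steps that follow a change of $\rho$, and here lies the difficulty with [11, Theorem 3].

**Example 2.** Player 1 minimizes $x$ subject to $x^2\le0$, and player 2 minimizes $y^2$. The only generalized stationary point is $(0,0)$. The penalized game has the unique equilibrium $(-1/(2\rho),0)$, and the affine map

$$\mathcal A_\rho(x,y)=\big(-1/(2\rho),\ 1+2\rho x\big)$$

reaches it in two steps. With $c_{\rm I}=1/2$, the scheme of [11] doubles $\rho$ at an infeasible $x$ as long as $1>\rho|x|$. Started from $x^0=-1/(2\rho)$, it doubles $\rho$ exactly once per iteration, and $y^k=-1$ for all $k\ge1$. The iterates converge to $(0,-1)$, which is not a generalized stationary point.

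No other choice of nondecreasing parameters can save the assertion for the whole sequence. Change the second component of $\mathcal A_\rho$ to $0$ if $x=-1/(2\rho)$ and to $1$ otherwise. If $\rho$ is eventually constant, the iterates converge to a point with $x\ne0$. If it is not, they have a limit point with $y=1$.

We must therefore select iterates, and a single test must monitor all players. As in the steering rules of nonlinear programming [5], our test can take into account the attainable reduction of infeasibility.

**Algorithm 1.**

**Data:** $x^0\in X$, $\rho_0\ge1$, and a residual function $r$, equal to either $v$ or $e$. Set $k=0$.

**Step 1:** Compute $m_k=\Gamma(x^k;\rho_k)+e(x^k)$. Let $w^k$ be an iterate $x^i$, $i\le k$, with the smallest $m_i$.

**Step 2:** If
$$\rho_k\,\Gamma(x^k;\rho_k)<r(x^k), \tag{8}$$
set $\rho_{k+1}=2\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

**Step 3:** Set $x^{k+1}=\mathcal A_{\rho_{k+1}}(x^k)$, increase $k$ by one and return to Step 1.

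Evaluating $\Gamma$ and $e$ requires $2N$ convex minimizations over compact sets, so (8) is more expensive than the gradient test of [11]. Let $\mathcal K$ be the set of iterations at which (8) holds.

**Theorem 2.** Let Assumption 3.1 hold.

(a) If $\mathcal K$ is finite, every limit point of $\{x^k\}$ is a least-violation equilibrium. For $r=v$ it is a solution of the GNEP.

(b) If $\mathcal K$ is infinite, every limit point of $\{x^k\}_{k\in\mathcal K}$ is a limiting equilibrium.

(c) If $\{x^k\}$ is bounded, there is a constant $C$ with $m_k\le C/\rho_k$ for all $k\in\mathcal K$. Moreover, whether $\mathcal K$ is finite or not, every limit point of $\{w^k\}$ is a limiting equilibrium.

Each of these limit points $\bar x$ is a generalized stationary point and satisfies (3) for every player whose set $S_\nu(\bar x^{-\nu})$ is bounded. In the smooth case it also satisfies (6).

*Proof.* (a) From some iteration on, $\rho_k$ equals a constant $\rho$ and the iterates form an orbit of $\mathcal A_\rho$. Hence any limit point $\bar x$ has $\Gamma(\bar x;\rho)=0$. Since (8) eventually fails, $r(x^k)\le\rho\,\Gamma(x^k;\rho)$ for large $k$. Thus $r(\bar x)=0$, and so $e(\bar x)=0$. Proposition 2, applied to the constant sequence, shows that $\bar x$ is a least-violation equilibrium. For $r=v$ it is also feasible.

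(b) Let $K\subseteq X$ be bounded, let $L$ be as in (5), and let $R=\sup_K v$. If $k\in\mathcal K$ and $x^k\in K$, then (8) gives $\Gamma(x^k;\rho_k)\le R/\rho_k\le R$. Next, (5) gives $e(x^k)\le(R+L)/\rho_k$. Therefore

$$m_k\le(2R+L)/\rho_k. \tag{9}$$

Take for $K$ the set of terms of a convergent subsequence of $\{x^k\}_{k\in\mathcal K}$. Since $\rho_k\to\infty$, we have $m_k\to0$ along this subsequence, and Proposition 2 applies.

(c) The first claim is (9). If $\mathcal K$ is infinite, it implies $\liminf m_k=0$. If $\mathcal K$ is finite, the proof of (a) shows that $m_k\to0$ along any convergent subsequence. In both cases $\min_{i\le k}m_i\to0$. Writing $w^k=x^{i(k)}$, we get $\Gamma(w^k;\rho_{i(k)})\to0$ and $e(w^k)\to0$, and Proposition 2 applies again.

The final assertions follow from Propositions 1 and 2. △

If $X$ is compact, the iterates are bounded and the penalized games have equilibria [7], so that Assumption 3.1 can be met. In particular, limiting equilibria then exist.

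We next give two conditions under which $\mathcal K$ is finite. The first is implied by the hypothesis of [11, Corollary 1]. The second involves no constraint qualification, and it allows equality constraints and empty feasible sets.

**Corollary 1.** Let Assumption 3.1 hold and let $\{x^k\}$ be bounded.

(a) Suppose that $X=\mathbb R^n$, $1<p<\infty$ and the functions $g^\nu$ are $C^1$. Suppose that there is $\sigma>0$ such that, at every infeasible iterate, some player with $v_\nu(x^k)=v(x^k)$ has $\|\nabla_\nu v_\nu(x^k)\|\ge\sigma$. Then $\mathcal K$ is finite and every limit point of $\{x^k\}$ is a solution.

(b) Suppose that every $X_\nu$ is polyhedral, $g^\nu(x)=A_\nu x^\nu-b_\nu(x^{-\nu})$, $p=\infty$ and $r=e$. Then $\mathcal K$ is finite and every limit point of $\{x^k\}$ is a least-violation equilibrium.

*Proof.* Assume that $\mathcal K$ is infinite, and pass to a subsequence of $\mathcal K$ along which $x^k\to\bar x$. By (9), $e(\bar x)=0$, and by (8), $r(x^k)>0$. We shall find constants $a,b>0$ and, for large $k$, a player $\nu$, a point $z\in X_\nu$ and a number $d_k\ge r(x^k)$, with $d_k\to0$, such that

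$$\|z-x^{k,\nu}\|\le b\,d_k,\qquad v_\nu(x^k)-v_\nu(z,x^{k,-\nu})\ge a\,d_k. \tag{10}$$

Then (5) gives $\Gamma(x^k;\rho_k)\ge(a\rho_k-Lb)\,d_k\ge r(x^k)$ for large $k$, which contradicts (8).

(a) Every limit point $\hat x$ of $\{x^k\}$ with $e(\hat x)=0$ is feasible. Otherwise, continuity would give a player with $v_\nu(\hat x)>0$ and $\|\nabla_\nu v_\nu(\hat x)\|\ge\sigma$, although $\hat x^\nu$ minimizes $v_\nu(\cdot,\hat x^{-\nu})$. In particular, $d_k:=v(x^k)\to0$.

Take $\nu$ as in the hypothesis, and put

$$\xi=g^\nu(x^k)_+/d_k,\qquad h=\frac{\nabla_\nu v_\nu(x^k)}{\|\nabla_\nu v_\nu(x^k)\|},\qquad z=x^{k,\nu}-\delta d_kh,$$

where $\delta>0$ is fixed. Expanding $g^\nu$ and using $g^\nu\le g^\nu_+$, we obtain, as $k\to\infty$,

$$v_\nu(z,x^{k,-\nu})\le d_k\big\|\xi-\delta\nabla_\nu g^\nu(x^k)^Th+o(1)\big\|_p .$$

The $p$-norm is uniformly differentiable on its unit sphere. Its derivative at $\xi$ in the bounded direction $\nabla_\nu g^\nu(x^k)^Th$ equals $\|\nabla_\nu v_\nu(x^k)\|\ge\sigma$. For small $\delta$ and large $k$ the right-hand side is therefore at most $d_k(1-\delta\sigma/2)$, which proves (10). Thus $\mathcal K$ is finite. By Theorem 2(a) and the feasibility just shown, all limit points are solutions.

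(b) The least violation $v_\nu^*(y)=\min_{X_\nu}v_\nu(\cdot,y)$ is attained. It is continuous, since $|v_\nu^*(y)-v_\nu^*(y')|\le\|b_\nu(y)-b_\nu(y')\|_\infty$. Hence

$$d_k:=\max_\nu\,[v_\nu(x^k)-v_\nu^*(x^{k,-\nu})]$$

tends to zero, and $d_k\ge e(x^k)$. Take $\nu$ attaining this maximum, and note that

$$S_\nu(y)=\{z\in X_\nu:A_\nu z\le b_\nu(y)+v_\nu^*(y)\mathbf 1\}.$$

By Hoffman's theorem [13], the distance to the solution set of a consistent linear system is at most the residual times a constant that depends only on the matrix. The residual of $x^{k,\nu}$ is $d_k$. So the nearest point $z\in S_\nu(x^{k,-\nu})$ satisfies (10) with $a=1$, and Theorem 2(a) concludes the proof. △

It remains to ask whether another method could guarantee less regret than (3). We answer this for subanalytic data, that is, for subanalytic sets and for functions with subanalytic graphs. Polynomial or analytic $\theta_\nu$ and $g^\nu$, with $p\in\{1,2,\infty\}$ and semialgebraic $X$, are examples. We use three standard facts [3, 8].

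- Bounded subanalytic sets are closed under finite unions, differences, products and projections.
- If $\zeta$ lies in the closure of a subanalytic set $Z$, there is an analytic curve through $\zeta$ at $t=0$ that lies in $Z$ for small $t>0$.
- If $\eta\ge0$ is continuous and subanalytic on $[0,t_0]$ and $\eta(0)=0$, then $\eta(t)^q\le Ct$ for some integer $q\ge2$ and some $C>0$.

**Theorem 3.** Let $N\ge2$ and $Y=X_2\times\dots\times X_N$. Fix the data of player 1, and suppose that $X_1$, $Y$, $\theta_1$ and $v_1$ are subanalytic. Let $\bar y\in Y$ be such that $S_1(\bar y)$ is nonempty and bounded. Then there is a continuous map $a=(a^2,\dots,a^N):\mathbb R^{n_1}\to Y$, of class $C^1$ if $\theta_1$ is, with the following property. If each rival $\nu\ge2$ has the cost $\|x^\nu-a^\nu(x^1)\|^2$ and the void constraint $g^\nu\equiv-1$, then

(a) every generalized stationary point has $x^{-1}=\bar y$, and the regret of player 1 there is at least $J_1(\bar y)$;

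(b) there is a limiting equilibrium, and at every limiting equilibrium this regret equals $J_1(\bar y)$.

*Proof.* We drop the index 1 and write $z=x^1$ and $y=x^{-1}$. Put $c=\varphi(\bar y)+J(\bar y)$. Choose $D$ as in Lemma 1, and a closed ball $V$ about $\bar y$ such that the conclusion of that lemma holds on $V\cap Y$. The graph of $\varphi$ over $V\cap Y$ is bounded and subanalytic, and $(\bar y,c)$ lies in its closure. Hence there is a curve $(\gamma,\psi)$, analytic near some interval $[0,t_0]$, with

$$\gamma(0)=\bar y,\qquad\psi(0)=c,\qquad\gamma(t)\in V\cap Y\ \text{ and }\ \psi(t)=\varphi(\gamma(t))\quad\text{for } 0<t\le t_0 .$$

The function

$$\eta(t)=|\psi(t)-c|+\max_{z\in D}|\theta(z,\gamma(t))-\theta(z,\bar y)|$$

is continuous and subanalytic, and it vanishes at $0$. Take $q\ge2$ and $C$ with $\eta(t)^q\le Ct$, and fix $0<\beta<\min\{t_0,1/C\}$. Define

$$s(z)=(c-\theta(z,\bar y))_+,\qquad\tau(z)=\frac{\beta\,s(z)^q}{1+s(z)^q},\qquad a(z)=\gamma(\tau(z)).$$

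The map $a$ has the stated regularity. By the choice of $\beta$, we have $\eta(\tau(z))<s(z)$ whenever $s(z)>0$.

(a) Let $(z,y)$ be a generalized stationary point. The rivals have no active constraints, so they are optimal and $y=a(z)$. Also $z\in S(y)\subseteq D$. If $s(z)>0$, then $t=\tau(z)>0$ and

$$\varphi(y)\le\theta(z,\gamma(t))\le\theta(z,\bar y)+\eta(t)-|\psi(t)-c|\le\psi(t)+\eta(t)-s(z)<\psi(t)=\varphi(y).$$

This is impossible, so $s(z)=0$. It follows that $y=\bar y$ and $\theta(z,\bar y)\ge c$.

(b) Let $t_j\downarrow0$, and let $z^j\in S(\gamma(t_j))$ attain $\varphi(\gamma(t_j))$. By Lemma 1 we may assume that $z^j\to\bar z\in S(\bar y)$. Then $\theta(\bar z,\bar y)=c$, so $a(\bar z)=\bar y$ and the rivals are optimal at $(\bar z,\bar y)$. Every $z\in\operatorname{Limsup}_jS(\gamma(t_j))$ satisfies $\theta(z,\bar y)\ge\lim\psi(t_j)=c$. Thus $(\bar z,\bar y)$ is a limiting equilibrium, with $u^j=(z^j,\gamma(t_j))$. The last claim follows from (a) and Proposition 1. △

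Theorem 3 makes no reference to an algorithm: in the game constructed there, no generalized stationary point has less regret. Under its hypotheses, $J_\nu$ is therefore the smallest regret bound, depending only on the player's own data and on $\bar x^{-\nu}$, that any method aiming at generalized stationary points can guarantee. In particular, exact optimality can be guaranteed against all rivals precisely where the value function is upper semicontinuous.

## 4 Conclusions

For continuous player-convex GNEPs, we have replaced the Fritz John and infeasibility alternatives of the exact penalty theory by a condition on the players' costs. When a player's least-violation set is bounded, this condition limits its regret by the jump of its value function, and for subanalytic data the bound is the best possible. The weaker goal of generalized stationarity can be met by solving one game without parameters.

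Two questions remain open. Like [11], we assume a solver for the auxiliary Nash games, which need not be monotone, and we give no bound on its work. We also do not know the optimal regret bound for data that are merely continuous.
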